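# IMAGE DENOISING NEAR SMOOTH EDGES: EXACT RATES AND LIMITS OF ADAPTATION ON A GRID

Claude

*Autonomous unpublished manuscript*

Polzehl and Spokoiny [(2003) *Ann. Statist.* **31** 30–57] showed that a pixel of a noisy planar image can be restored at distance of order $(\log n/n)^{\gamma/(\gamma+1)}$ from an edge of smoothness $\gamma\in(1,2]$. We study what smoothness above two can add, for two-valued boundary fragments on a $d$-dimensional grid, with Gaussian noise and error probability $1/n$. In every dimension $d\ge2$, an estimator with the optimal rate for $\gamma=2$ cannot have a better rate for smoother edges, even for paraboloids. In the plane, parabolas of a fixed shape can be resolved at distance $n^{-3/4}\log n$, and down to this distance we find the exact trade-off between the two goals. For all $d$ above a large absolute constant and known $\gamma\in(2,4)$, the minimax distance is of exact order $(\log n/n)^{2\gamma/(\gamma(d-1)+4)}$, which exceeds the random design rate by a power of $n$. The upper bound needs no curvature assumption and rests on a Minkowski-type theorem for thin nonconvex shells. For $\gamma>4$ we give a lower bound whose sharpness would imply Heilbronn's conjecture on fractional parts of $\beta j^2$.

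*AMS subject classifications.* Primary 62G05; secondary 62H35, 11P21.
*Key words and phrases.* Band of insensitivity, gridded design, pointwise adaptation, lattice points.

## 1. Introduction

The hardest pixels to restore in a piecewise constant image are those next to an edge. Any procedure leaves a *band of insensitivity* around the edge, within which it may assign a pixel to the wrong region. The width of this band is a natural local measure of its quality.

Under a random design with $n$ points in dimension $d$, an edge of Hölder smoothness $\gamma$ can be located with uniform accuracy $(\log n/n)^{\gamma/(\gamma+d-1)}$; see Korostelev and Tsybakov (1993). On a grid the accuracy depends on arithmetic properties of the edge. Hall and Raimondo (1997, 1998) studied this dependence for local linear methods.

Polzehl and Spokoiny (2003) observed that the value at a *grid point* can still be recovered at the random design distance when $d=2$ and $1<\gamma\le2$. Their procedure adapts to $\gamma$, and they showed that its rate is optimal up to a logarithm. They also noted that polynomial approximation of the edge is what gives the optimal rate under a random design. This suggests two questions. Can one procedure keep their guarantee and do better when the edge is smoother? And what is the optimal width for $\gamma>2$? We know of no earlier matching bounds for either problem.

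The answer to the first question is negative in every dimension. The familiar price of pointwise adaptation is logarithmic [Lepski (1990), Brown and Low (1996)], but here the whole polynomial gain is lost. We answer the second question for $2<\gamma<4$ in all sufficiently large dimensions. Both answers come from a single inequality, (4.1) below.

For $\gamma\le2$, the pixels that decide the classification lie in a convex slab, where Dirichlet's or Minkowski's theorem finds them. For $\gamma>2$ they lie in a thin curved shell. Lattice points near quadrics have been studied by Bentkus and Götze (1999) and by Buterus, Götze, Hille and Margulis (2022), and in thickened parabolas by Smith (2025). We need a bound that holds for all lattices, allows degenerate and cubic surfaces, and is sharp in the covolume. Theorem 3.1 provides it.

The model is as follows. Let $d\ge2$, $s=d-1$, $\delta=1/m$ and $n=m^d$, with $m$ an integer. The pixels $X_1,\dots,X_n$ are the points of $\delta\mathbb Z^d$ in $(-1/2,1/2]^d$. We write points as $(x,z)\in\mathbb R^s\times\mathbb R$ and observe

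$$Y_i=f(X_i)+\xi_i,\qquad f(x,z)=\begin{cases}a_-,&z\le g(x),\\ a_+,&z>g(x),\end{cases}\tag{1.1}$$

with i.i.d. $\mathcal N(0,\sigma^2)$ errors. The levels are unknown and satisfy $|a_+-a_-|\ge b$, while $\sigma$ and $b$ are known. The target is $f(0)$.

Fix $L\ge1$ and put $\ell=\lceil\gamma\rceil-1$. The class $\Sigma(\gamma)$ consists of the functions $g$ on $[-1/2,1/2]^s$ with $|g|\le1/4$ whose partial derivatives of orders $1,\dots,\ell$ are bounded by $L$, those of order $\ell$ being Hölder with exponent $\gamma-\ell$ and constant $L$. Every $\Sigma(\gamma)$ with $\gamma\ge2$ contains the class of paraboloids

$$\mathcal P=\{t+\theta^\top x-\kappa|x|^2:\ |t|\le1/16,\ |\theta|\le\kappa\},\qquad \kappa=1/(16d).$$

An estimator $\hat f$ *resolves* a class $\mathcal G$ *at distance* $\psi$ if its error probability satisfies

$$\mathbf P_f\big(|\hat f-f(0)|\ge b/2\big)\le1/n$$

for all admissible levels and all $g\in\mathcal G$ with $|g(0)|\ge\psi$. Let $\psi^*(\gamma)$ be the infimum of the distances at which $\Sigma(\gamma)$ can be resolved. The noise enters through

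$$K=\sigma^2b^{-2}\log n.$$

Throughout, $n$ is sufficiently large and $1\le K\le\sqrt n$. The positive constants $c,C$ may change from line to line and depend at most on $d,L,\gamma$.

Section 2 describes the procedure and Section 3 states the lattice point theorem. Section 4 contains the statistical results, and Section 5 lists what remains open. The proofs are collected in Section 6.

## 2. Estimation procedure

Let $\hat a_-$ and $\hat a_+$ be the averages of the observations over $\{z<-1/4\}$ and $\{z>1/4\}$. It remains to choose between them.

A *candidate* is a triple $(h,P_-,P_+)$ consisting of a radius and two polynomials of degree at most three. It defines two windows of pixels,

$$U_-=\{|x|\le h,\ z\le P_-(x)\},\qquad U_+=\{|x|\le h,\ z>P_+(x)\}.$$

It is *correct* if $f=a_-$ on $U_-$ and $f=a_+$ on $U_+$.

A *testing window* is a set $V=U_-\cap U'_+$, formed from any two candidates, with at least $C_0K$ pixels. Here $C_0$ is a large constant. Write $\bar Y_V$ for the average over $V$. A candidate is rejected if, for one of the two signs, $U_\pm$ contains a testing window $V$ with $|\bar Y_V-\hat a_\pm|>b/4$. Otherwise it is accepted.

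The procedure is specified by two families $\mathcal C_-,\mathcal C_+$ of candidates and a default estimator $\tilde f$. If exactly one family has an accepted member, $\hat f$ is the corresponding $\hat a_\pm$. Otherwise $\hat f=\tilde f$.

Two candidates *conflict* if $U_-\cap U'_+$ or $U'_-\cap U_+$ has at least $C_0K$ pixels. Each upper bound below is proved by exhibiting conflicts. Testing a window through its subwindows is the idea of Polzehl and Spokoiny (2003), and conflicts play the role of their intersection condition (U.2).

## 3. One lattice point result

Call a polynomial on $\mathbb R^s$ of degree at most three *$R$-regular* if its quadratic and cubic parts, viewed as symmetric multilinear forms, have operator norms at most $1$ and $R^{-2}$, respectively.

**THEOREM 3.1.** *There is an absolute constant $d_0$ such that for every $d\ge d_0$ the following holds with some $c_*=c_*(d)\in(0,1)$. Let $\Lambda\subset\mathbb R^d$ be a lattice of covolume $\Delta$ and let $R\ge1$. Let $P,E$ be $R$-regular, with $P(0)=0$ and $E(0)=1$. Then*

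$$\#\{(x,z)\in\Lambda:\ |x|\le R,\ |z-P(x)|\le1,\ |E(x)|\ge c_*\}\ \ge\ c_*R^2/\Delta.$$

**DISCUSSION.** The shell has volume of order $R^s$, while its convex subsets may all have bounded volume. The theorem says that, for lattices through the origin, it acts as a convex body of volume $R^2$. The polynomial $E$ will represent the difference between two competing edges.

The order $R^2/\Delta$ is best possible. For $P=|x|^2$ and $\Lambda=\lambda\mathbb Z^s\times3R^2\mathbb Z$ with $\lambda\le1$, the shell contains $O(\lambda^{-s})=O(R^2/\Delta)$ points.

Some restriction on $d$ is also necessary. Take $d=3$, a prime $p\equiv3\pmod 4$, $R=p$, $P=|x|^2$ and $\Lambda=2\mathbb Z^2\times4p\mathbb Z$. The shell then contains only the origin, although $R^2/\Delta=p/16$.

## 4. Accuracy of estimation near an edge

### 4.1. A lower bound

The first result concerns two classes at once and holds in every dimension.

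**THEOREM 4.1.** *Let $d\ge2$, $\gamma\ge2$, $0<\eta\le\psi$ and $\psi^{2/\gamma}\le c\delta$. If one estimator resolves $\Sigma(\gamma)$ at distance $\psi$ and $\mathcal P$ at distance $\eta$, then*

$$n\,\eta^{s/2}\,\psi^{2/\gamma}\ge cK.\tag{4.1}$$

The lower bound of Polzehl and Spokoiny (2003) perturbs a straight edge of rational slope. We bend that edge, so that only a small cap of it crosses a lattice hyperplane. A perturbation much deeper than the cap then changes no further pixels.

### 4.2. The price of adaptation

Fix $\sigma$ and $b$. Suppose that an estimator resolves $\Sigma(2)$ at a distance of order $(\log n/n)^{2/(d+1)}$. For $d=2$ this is the rate of Polzehl and Spokoiny. By (4.1), *the same estimator cannot resolve $\mathcal P$ at a distance of smaller order.* It therefore has no better rate on any $\Sigma(\gamma)$ with $\gamma>2$.

For $\gamma=2$, inequality (4.1) is the only obstruction to adaptation.

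**THEOREM 4.2.** *Let $d\ge2$, $0<\eta\le\psi$ and $n\eta^{s/2}\psi\ge CK$. For every estimator $\tilde f$ there is an estimator $\hat f$ that resolves $\Sigma(2)$ at distance $\psi$ and has the following property. For every $g\in\Sigma(2)$ with $|g(0)|\ge\eta$, the error probability of $\hat f$ exceeds that of $\tilde f$ by at most $n^{-2}$.*

The loss is a power of $n$ already in the plane.

**COROLLARY 4.1.** *Let $d=2$ and $CKn^{-3/4}\le\eta\le\psi\le c\delta$. Then $\mathcal P$ can be resolved at distance $\eta$. A single estimator can do this and also resolve $\Sigma(2)$ at distance $\psi$ if $\eta\psi^2\ge C(K/n)^2$. No estimator can do both if $\eta\psi^2<c(K/n)^2$.*

Up to logarithms, reaching $n^{-3/4}$ for parabolas thus widens the band for $\Sigma(2)$ from $n^{-2/3}$ to exactly $n^{-5/8}$.

### 4.3. Rate optimality in high dimension

For large $d$, inequality (4.1) is also sharp above $\gamma=2$.

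**THEOREM 4.3.** *Let $d\ge d_0$, $0<h\le1$, $h^4\le\eta\le h^2$ and $n\eta^{s/2}h^2\ge CK$. Then one estimator resolves every class $\Sigma(\gamma)$, $2\le\gamma\le4$, at distance $\max(\eta,h^\gamma)$.*

**COROLLARY 4.2.** *Let $d\ge d_0$, $2\le\gamma\le4$ and $K\le m^{s(4-\gamma)/4}$. Then*

$$\psi^*(\gamma)\asymp\left(\frac{\sigma^2\log n}{b^2n}\right)^{2\gamma/(\gamma(d-1)+4)}.\tag{4.2}$$

**DISCUSSION.** For fixed $\sigma$ and $b$, the condition on $K$ holds whenever $\gamma<4$. For $\gamma=4$, Theorems 4.1 and 4.3 give $c\delta^2\le\psi^*(4)\le CK^{2/d}\delta^2$.

The exponent in (4.2) is strictly increasing in $\gamma$. It is smaller than the random design exponent $\gamma/(\gamma+s)$ exactly when $(\gamma-2)(s-2)>0$. So in high dimension, known smoothness in $(2,4]$ helps by a power of $n$, and the grid costs a power of $n$.

The same two theorems give the trade-off between two Hölder classes. Let $d\ge d_0$, $2\le\gamma\le\gamma'\le4$, $\psi^{\gamma'/\gamma}\le\eta\le\psi$ and $\psi^{2/\gamma}\le c\delta$. Take $h=\psi^{1/\gamma}$. Up to its constant, (4.1) is then necessary and sufficient for one estimator to resolve $\Sigma(\gamma)$ at distance $\psi$ and $\Sigma(\gamma')$ at distance $\eta$.

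### 4.4. Smoothness above four

A different arithmetic problem appears for $\gamma>4$. Let $\|\cdot\|$ denote the distance to the nearest integer, and put

$$\omega(J)=\max_{\beta}\ \min_{1\le j\le J}\|\beta j^2\|.$$

Taking $\beta=1/p$ with a prime $p\in(J,2J]$ shows that $\omega(J)\ge1/(2J)$. Heilbronn (1948) proved $\omega(J)\le J^{-1/2+o(1)}$, and Zaharescu (1995) improved the exponent to $4/7$. Heilbronn's conjecture that $\omega(J)=J^{-1+o(1)}$ is, to our knowledge, open.

**THEOREM 4.4.** *Let $d\ge2$ and $\gamma>4$. For every integer $1\le J\le m$,*

$$\psi^*(\gamma)\ge c\min\{\omega(J)\delta^2,\ (J\delta)^{\gamma/2}\}.\tag{4.3}$$

*In particular, $\psi^*(\gamma)\ge c\delta^{3\gamma/(\gamma+2)}$. If $\psi^*(\gamma)=\delta^{3\gamma/(\gamma+2)+o(1)}$ as $m\to\infty$ for one choice of $d,\gamma,L,\sigma,b$, then Heilbronn's conjecture is true.*

## 5. Conclusions and outlook

On a grid, the restriction $\gamma\le2$ of Polzehl and Spokoiny marks the limit of adaptation without loss. In high dimension, (4.2) gives the exact gain from known smoothness between two and four. Several questions remain.

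*Small dimensions.* The constant $d_0$ produced by the proof is large, and we have not computed it. Only Theorems 3.1 and 4.3 and their consequences need it. We do not determine $\psi^*(\gamma)$ for $\gamma>2$ and $d<d_0$.

*Fixed error probability.* The logarithm in (4.2) is exact for error probability $1/n$. We do not know whether it can be removed when the error probability is fixed.

*Computation.* The procedure involves only polynomially many distinct windows. It serves to establish rates, and we make no claim about its numerical performance.

## 6. Proofs

We use the following known results.

**(F1)** Let $\Lambda\subset\mathbb R^d$ have covolume $\Delta$ and successive minima $\lambda_1\le\dots\le\lambda_d$. Then $\prod\lambda_i\asymp\Delta$, and the ball of radius $\mu$ about the origin contains $\asymp\prod\max(1,\mu/\lambda_i)$ lattice points. A symmetric convex body of volume $v$ contains at least $cv/\Delta$ lattice points. See Tao and Vu (2006), Chapter 3.

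**(F2)** An indefinite integral quadratic form in five variables, with coefficients bounded by $H$, has a nontrivial integer zero of size $O(H^2)$. This is Meyer's theorem with the bound of Cassels (1955).

**(F3)** For every $c>0$ there is $c'>0$ such that, for all large integers $\nu$, each cap of radius $c\sqrt\nu$ on the sphere $|j|^2=\nu$ in $\mathbb R^{13}$ contains at least $c'\nu^{11/2}$ integer points. See Iwaniec (1997), Chapter 11.

**(F4)** Fix a degree, a number of variables and $c>0$. There is $A_0$ such that the following holds for all small $\varepsilon$. Let $N_i\ge\varepsilon^{-A_0}$, and let $I_i\subset[-N_i/c,N_i/c]$ be integer intervals of length at least $cN_i$. Suppose that a real polynomial $\Phi$ of at most the given degree satisfies

$$\Big|\sum_{k\in\prod I_i}e^{2\pi i\Phi(k)}\Big|\ge\varepsilon^3\prod N_i.$$

Then for some positive integer $j\le\varepsilon^{-A_0}$, the coefficient in $j\Phi$ of every nonconstant monomial $\prod k_i^{\nu_i}$ is within $\varepsilon^{-A_0}\prod N_i^{-\nu_i}$ of an integer. This is the circle case of Theorem 8.6 of Green and Tao (2012), as corrected in their erratum; see also Proposition 2.2 there. Translating the box and passing to the monomial basis only changes $A_0$.

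We also use equivalence of norms in the following form.

**(F5)** For polynomials of bounded degree in a bounded number of variables, the $C^2$-norm on a fixed bounded set is at most a constant times the supremum on any fixed ball.

### 6.1. Proof of Theorem 3.1

We first treat a problem in a fixed number of variables, where polynomial losses are allowed. We then show that a lattice in high dimension leaves enough room to absorb these losses. Put $r=53$.

**LEMMA 6.1.** *There are absolute constants $A,\varepsilon_0,c_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $U=\varepsilon^{-A}$ and $N\ge1/\varepsilon$. For $u\in\mathbb R$ and $k\in\mathbb R^r$ let*

$$\Phi(u,k)=q(k)+l(u)^\top k-p(u),$$

*where $q$ is a quadratic form with $|k|^2/2\le q(k)\le2|k|^2$, and $l,p$ are polynomials of degree at most six. Assume that $p(0)=0$, $|l(0)|\le1$ and*

$$|l(u)|\le N,\qquad u^2N^2/2\le p(u)\le2u^2N^2\qquad(1\le u\le U).$$

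*Let $\Psi(u,k)$ be a polynomial of degree at most six in $u$ and two in $k$, with $\Psi(0,0)=1$. Assume that its part $\Psi_2$ of degree two in $k$ satisfies $|\Psi_2(u,k)|\le\varepsilon^{-1/2}|k|^2$ for $1\le u\le U$.*

*Then for some integer $u\in[1,U]$, at least $c_0N^{11}$ points $k\in\mathbb Z^r$ satisfy*

$$|k|\le4UN,\qquad|\Phi(u,k)|\le\varepsilon,\qquad|\Psi(u,k)|\ge c_0.$$

**PROOF.** All constants in this proof are absolute. For $1\le u\le U$, the assumptions give

$$\Phi\le-u^2N^2/8\ \text{ if }|k|\le uN/4,\qquad \Phi\ge u^2N^2\ \text{ if }|k|\ge4uN.\tag{6.1}$$

In particular, the required bound on $|k|$ follows from the one on $\Phi$.

For a vector $y\ne0$ put

$$\Psi_y(u,k)=\Psi(u,k)-\frac{\Psi_2(u,y)}{q(y)}\,\Phi(u,k).$$

This polynomial has degree at most $12$ in $u$, and $\Psi_y(0,0)=1$. For $1\le u\le U$ it differs from $\Psi$ by at most $2\varepsilon^{1/2}$ wherever $|\Phi|\le\varepsilon$. So it suffices to bound $|\Psi_y|$ from below, for any convenient $y$.

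For fixed $u$, $\Psi_y$ is affine on lines parallel to $y$. This gives a *maximum principle*: on a solid ellipsoid of full dimension in a subspace containing $y$, the maximum of $|\Psi_y|$ is attained on the boundary.

*Step 1. Choice of a weight.* Fix any $y\ne0$ and let $\rho=UN$. In the variables $(u/U,k/\rho)$, let $\mu\ge1$ be the $C^1$-norm of $\Psi_y$ on $\{0\le u\le U,\ |k|\le5\rho\}$. By (F5), $|\Psi_y|\ge c\mu$ at some point with $U/2\le u\le3U/4$ and $|k|\le\rho/8$. By (6.1) and the maximum principle, the same holds at a real zero $(u^*,k^*)$ of $\Phi$ with the same $u$. Hence $|\Psi_y|\ge c$ on a box centered at $(u^*,k^*)$ with half-sides $c_1U,c_1\rho,\dots,c_1\rho$, for a small constant $c_1$.

Let $\chi$ be smooth and even, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Define

$$W(u,k)=\chi\Big(\frac{u-u^*}{c_1U}\Big)\prod_i\chi\Big(\frac{k_i-k_i^*}{c_1\rho}\Big),\qquad S(t)=\frac1{U\rho^r}\sum_{u,k}We^{2\pi it\Phi},$$

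$$Z(\tau)=\frac1{\tau U\rho^r}\sum_{u,k}W\chi(\Phi/\tau)=\int\hat\chi(\tau t)S(t)\,dt,$$

where the sums run over integers.

By convexity, $\nabla_k\Phi(u^*,k^*)^\top k^*\ge p(u^*)\ge\rho^2/8$. So one partial derivative, say that in $k_1$, has modulus at least $c\rho$ there. By (F5), $\rho^{-2}\Phi$ has bounded $C^2$-norm in the scaled variables. Thus, for each $(u,k_2,\dots,k_r)$ in a box of small fixed relative size, $\Phi$ has a zero in $k_1$ well inside $\{W=1\}$. At least $c\rho^{1/2}$ integers $k_1$ near this zero satisfy $|\Phi|\le\rho^{3/2}/2$. Therefore

$$Z(\rho^{3/2})\ge c_2\rho^{-2}.\tag{6.2}$$

*Step 2. Bounds for $S$.* This step is a version of the multiplicative inequality of Bentkus and Götze (1999). With $\|\cdot\|$ the sup-distance to $\mathbb Z^r$, put

$$\beta(t)=\rho^{-r}\#\{j\in\mathbb Z^r:\ |j|_\infty\le\rho,\ \|t\nabla q(j)\|\le1/\rho\}.$$

Taking differences shows that at most $\rho^r\beta(t)$ points $j$ of any cube of side $\rho$ have $t\nabla q(j)$ in a given cube of side $1/\rho$ modulo $\mathbb Z^r$. Square the sum over $k$ for fixed $u$ and apply Poisson summation. This gives

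$$|S(t)|^2\le C\rho^{-r}\sum_{|j|_\infty\le\rho}\big(1+\rho\|t\nabla q(j)\|\big)^{-2r}\le C\beta(t).$$

We also have

$$\beta(t)\le C\min\{1,\ |t|+(\rho^2|t|)^{-1}\}^r,\qquad \beta(t)\beta(t')\le C\beta(t-t').\tag{6.3}$$

For the first bound, $t\nabla q(j)$ must be near one of $O((1+\rho|t|)^r)$ integer vectors, and each of these allows $O((1+1/(\rho|t|))^r)$ values of $j$. For the second, consider the pairs $(j,j')$ counted by $\beta(t)\beta(t')$. The difference $j-j'$ takes $O(\rho^r)$ values. Once it is fixed, $(t-t')\nabla q(j)$ lies within $2/\rho$ of a fixed point modulo $\mathbb Z^r$, which leaves $O(\rho^r\beta(t-t'))$ choices of $j$.

By (6.3), the distance between two points of $\{\beta\ge\zeta\}$ is either at most $C\zeta^{-2/r}\rho^{-2}$ or at least $c\zeta^{2/r}$. So this set has measure at most $C\zeta^{-4/r}\rho^{-2}$ in any unit interval $I$. Since $4/r<1/4$,

$$\int_I|S(t)|^{1/2}dt\le C\int_I\beta(t)^{1/4}dt\le C\rho^{-2}.\tag{6.4}$$

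*Step 3. A dichotomy.* We have

$$|Z(\varepsilon)-Z(\rho^{3/2})|\le C\int\min\{\rho^{3/2}|t|,\ 1,\ |\varepsilon t|^{-3}\}\,|S(t)|\,dt.$$

Let $t_0$ be a small constant. By (6.3) and (6.4), the ranges $|t|\le\rho^{-15/8}$, $\rho^{-15/8}\le|t|\le t_0$ and $|t|\ge\varepsilon^{-2}$ contribute at most

$$C\rho^{-9/4},\qquad C(t_0+\rho^{-1/8})^{r/4}\rho^{-2},\qquad C\varepsilon\rho^{-2},$$

respectively. Fix $t_0$ so that their sum is below $c_2\rho^{-2}/4$ for small $\varepsilon$.

If $|S(t)|\le\varepsilon^3$ for all $t_0\le|t|\le\varepsilon^{-2}$, then (6.4) bounds the remaining range by $C\varepsilon^{1/2}\rho^{-2}$. By (6.2), $Z(\varepsilon)\ge c_2\rho^{-2}/2$. Some $u$ then has at least $c\varepsilon\rho^{r-2}\ge cN^{11}$ solutions of $|\Phi|\le\varepsilon$ in the support of $W$, and the lemma follows. We may therefore assume that $|S(t)|>\varepsilon^3$ for some $t\in[t_0,\varepsilon^{-2}]$.

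*Step 4. Reduction to an integer polynomial.* The weight $W$ is an average of indicators of boxes with sides of order $U,\rho,\dots,\rho$. If $A\ge A_0$, then (F4) applies to $t\Phi$ on one of these boxes. We obtain $\tau\in[t_0,\varepsilon^{-A_0-2}]$ such that the coefficient of $u^ik^\nu$ in $\tau\Phi$ is within $\varepsilon^{-A_0}U^{-i}\rho^{-|\nu|}$ of an integer. Rounding each coefficient gives an integer polynomial

$$G(u,k)=G_2(k)+G_1(u)^\top k+G_0(u),\qquad G_0(0)=0.$$

If $A\ge2A_0+4$, then

$$|\Phi-G/\tau|\le C\varepsilon^{-A_0}U^{-1/2}\le\varepsilon\qquad(1\le u\le U^{1/2},\ |k|\le5uN).\tag{6.5}$$

Moreover $G_2(k)\asymp\tau|k|^2$, and the coefficients of $G_2$ and $G_1(0)$ are at most $\varepsilon^{-O(1)}$. In this step the exponents $O(1)$ do not depend on $A$.

The space $\{k:G_1(0)^\top k=0\}$ contains $52$ independent integer vectors of size $\varepsilon^{-O(1)}$. Gram–Schmidt orthogonalization, with denominators cleared, makes them $G_2$-orthogonal and keeps a bound of this form. Split them into $13$ groups of four. Apply (F2) to the form $G_2(y)-y_0^2$, with $y$ in the integer span of one group and $y_0\in\mathbb Z$. This yields a nonzero vector of size $\varepsilon^{-O(1)}$ at which $G_2$ is a perfect square. Suitable integer multiples $y_1,\dots,y_{13}$ of these vectors satisfy

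$$G_1(0)^\top y_i=0,\qquad G_2\Big(\sum j_iy_i\Big)=M|j|^2,$$

with a positive integer $M\le\varepsilon^{-O(1)}$. Now fix $A$ so large that also $26M\le U^{1/2}$.

*Step 5. Sums of squares.* The thirteenth difference of $u\mapsto\Psi_{y_1}(u,0)$ vanishes. Hence $|\Psi_{y_1}(u,0)|\ge2^{-13}$ for some $u\in\{2M,4M,\dots,26M\}$. Fix this $u$. The integers $G_1(u)^\top y_i$ and $G_0(u)$ are divisible by $2M$, so

$$G\Big(u,\sum j_iy_i\Big)=M\big(|j+j^0|^2-\nu\big),\qquad j^0\in\mathbb Z^{13},\ \nu\in\mathbb Z.$$

Work in the real span of the $y_i$. By (6.1) and (6.5), the ellipsoid $\{G\le0\}$ contains the ball $|k|\le uN/4$ and lies in the ball $|k|\le4uN$. Since $M|j|^2\asymp\tau|k|^2$ on this span, $\nu\asymp\tau u^2N^2/M\ge cN^2$.

Apply (F5) and the maximum principle as in Step 1, now in the variable $k/(uN)$. They show that $|\Psi_{y_1}|\ge c$ on a cap of radius $c\sqrt\nu$ of the sphere $|j+j^0|^2=\nu$. By (F3), this cap contains at least $cN^{11}$ integer points. By (6.5), each of them satisfies $|\Phi|\le\varepsilon$. $\square$

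We turn to the theorem. After a shear and a rotation, $P=Q+T$, where $Q(x)=\sum q_ix_i^2$ with $|q_i|\le1$, and $T$ is a cubic form. Regard $Q,T,E$ as functions on $\mathbb R^d$ that do not depend on $z$, and put $F=z-Q-T$. In multilinear notation,

$$\begin{aligned}F(v+w)&=F(v)+F'(v)w-Q(w)-3T(v,w,w)-T(w),\\ F'(v)w&=z(w)-2Q(v,w)-3T(v,v,w).\end{aligned}\tag{6.6}$$

Let $\alpha_i=\min(|q_i|^{-1/2},R^{1/2})\ge1$, and define

$$\mathcal M=\Big\{z^2+\sum x_i^2/\alpha_i^2\le1\Big\},\qquad n_0=\#(\Lambda\cap\mathcal M).$$

The next lemma turns one solution into many.

**LEMMA 6.2.** *Let $v=(x,z)\in\Lambda$ satisfy $|x|\le R/2$ and $|F(v)|\le1/2$. Then $v+\mathcal M$ contains at least $cn_0/(1+|x|)$ lattice points $v'$ with $|x(v')|\le R$, $|F(v')|\le1$ and $|E(v')|\ge|E(v)|/15$.*

**PROOF.** For $y\in\mathcal M$ we have $|Q(y)|\le1$, $|Q(v,y)|\le|x|$ and $|x(y)|\le R^{1/2}$. Hence $|F'(v)y|\le1+5|x|$. Cover $\mathcal M$ by $O(1)$ translates of $\mathcal M/200$. Cut each of them into $O(1+|x|)$ slabs on which $F'(v)y$ varies by at most $1/100$. Differences within the most populated piece give at least $cn_0/(1+|x|)$ lattice points $y\in\mathcal M/100$ with $|F'(v)y|\le1/100$.

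For such $y$ and $1\le j\le4$, we have $|x(v+jy)|\le R$, and (6.6) gives $|F(v+jy)|\le1$. Since $E$ has degree at most three,

$$E(v)=4E(v+y)-6E(v+2y)+4E(v+3y)-E(v+4y).$$

So one of the four points has $|E|\ge|E(v)|/15$. Each point arises from at most four vectors $y$. $\square$

Put $\Omega=R^2/(\Delta n_0)$. We must find $c\,\Omega n_0$ points. If $\Omega$ is bounded by a constant depending on $d$, Lemma 6.2 with $v=0$ does this. From now on $\Omega$ is large.

*Choice of scale.* Let $B\ge5$ be a large absolute integer, fixed below, and set $d_0=3B+r(r+3)+2$. Let $\mu\ge1$ be the larger of two numbers: the $B$th largest successive minimum of $\Lambda$, and the $B$th largest $\alpha_i$.

The ball of radius $\mu$ contains at most $Cn_0\mu^{d-B}$ lattice points. If $\mu$ is the first number, this follows from (F1), because $\mathcal M$ contains the unit ball. If it is the second, cover the ball by $O(\mu^{d-B})$ translates of $\mathcal M/2$, each of which has at most $n_0$ lattice points.

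Put $\lambda=\mu\Omega^{1/B}$, which is large. By (F1),

$$1\le\prod_i\max(1,\lambda_i/\lambda)\le\prod_i\max(1,\lambda_i/\mu)\le C\Delta\mu^{-d}\cdot n_0\mu^{d-B}=CR^2\lambda^{-B}.\tag{6.7}$$

In particular $\lambda<R^{1/2}$. At least $s-B$ indices have $\alpha_i\le\lambda$, and for these $|q_i|\ge\lambda^{-2}$. Replacing $(z,P)$ by $(-z,-P)$ if necessary, we may assume that at least half of these $q_i$ are positive.

Intersect the span of the corresponding coordinate axes with the span of $d-B$ independent lattice vectors of length at most $\lambda$. The result is a subspace $\mathcal S\subset\{z=0\}$ with

$$\dim\mathcal S\ge(s-B)/2-B>r(r+3)/2.$$

On $\mathcal S$ we have $Q(x)\ge\lambda^{-2}|x|^2$, and every point of $\mathcal S$ is within $d\lambda$ of $\Lambda$.

*Choice of lattice vectors.* The parallelepiped spanned by vectors attaining the successive minima covers the torus $\mathbb R^d/\Lambda$. By (6.7), it can be cut into at most $CR^2\lambda^{-B}$ pieces of diameter at most $d\lambda$. Apply the pigeonhole principle to the multiples of $(0,\lambda^{B/2})$. We obtain $v_2\in\Lambda$ within $d\lambda$ of a point $(0,H)$, where

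$$\lambda^{B/2}\le H\le CR^2\lambda^{-B/2}\le R^2,\qquad \Omega\le\lambda^B\le H^2.\tag{6.8}$$

Choose $Q$-orthonormal vectors $e_1,\dots,e_r\in\mathcal S$. They have length at most $\lambda$. Choose $w_i\in\Lambda$ within $d\lambda$ of $\lambda^3e_i$. Then

$$Q(w_i,w_j)=\lambda^6\mathbf 1(i=j)+O(\lambda^5),\qquad|w_i|=O(\lambda^4),\qquad z(w_i)=O(\lambda).\tag{6.9}$$

By the bound on $\dim\mathcal S$, there is $e_0\in\mathcal S$ with $Q(e_0)=1$ that satisfies the $r(r+3)/2$ linear conditions

$$Q(e_0,w_i)=0,\qquad T(e_0,w_i,w_j)=0\qquad(1\le i,j\le r).\tag{6.10}$$

Choose $v_1\in\Lambda$ within $d\lambda$ of $(H-H^{3/5})^{1/2}e_0$.

*Application of Lemma* 6.1. Put

$$v(u)=uv_1+u^2v_2,\qquad w(k)=\sum k_iw_i,\qquad\varepsilon=\lambda^{-18},\qquad U=\varepsilon^{-A},\qquad N=\lambda^{-3}H^{3/10}.$$

Below, $\lambda^{O(1)}$ denotes a power whose exponent depends on $A$ but not on $B$ or $d$. Factors depending on $d$ are absorbed because $\lambda$ is large. We fix $B$ so that each of these finitely many powers is at most $\lambda^{B/200}$, and hence at most $H^{1/100}$.

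For $1\le u\le U$, the point $v(u)$ is within $\lambda^{O(1)}$ of $u(H-H^{3/5})^{1/2}e_0+(0,u^2H)$. The norm of $T$ is at most $1/H$. Together with (6.10), this gives

$$|x(v(u))|\le\lambda^{O(1)}H^{1/2},\qquad |F(v(u))-u^2H^{3/5}|\le\lambda^{O(1)}H^{1/2},\qquad|F'(v(u))w_i|\le\lambda^{O(1)}.\tag{6.11}$$

Let $E_3$ be the cubic part of $E$. With $v=v(u)$ and $w=w(k)$, define

$$\Phi(u,k)=\lambda^{-6}\{Q(w)-F'(v)w-F(v)\},\qquad\Psi(u,k)=E(v+w)-E_3(w).$$

By (6.9) and (6.11), $\Phi$ satisfies the assumptions of Lemma 6.1, and $N\ge1/\varepsilon$. Also $\Psi(0,0)=1$ and

$$|\Psi_2(u,k)|\le4|w|^2\le C\lambda^8|k|^2\le\varepsilon^{-1/2}|k|^2.$$

The lemma yields one integer $u$ and at least $c_0N^{11}\ge H^3$ values of $k$.

For these values, $|w|\le\lambda^{O(1)}H^{3/10}$. Using (6.10) once more,

$$|T(v,w,w)|+|T(w)|+|E_3(w)|\le\lambda^{O(1)}H^{-1/10}.$$

Hence $|F(v+w)|\le1/2$ and $|E(v+w)|\ge c_0/2$. By (6.8),

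$$|x(v+w)|\le\lambda^{B/200}H^{1/2}\le\min(H,R/2).$$

The sets $v+w+\mathcal M$ are disjoint for distinct $k$. Indeed, $Q(w(k))\ge\lambda^6/2$ for integer $k\ne0$, whereas $|Q|\le4$ on $2\mathcal M$. Lemma 6.2 therefore gives at least $cH^3n_0/H\ge c\,\Omega n_0$ lattice points with $|x|\le R$, $|F|\le1$ and $|E|\ge c_0/30$. This proves Theorem 3.1. $\square$

### 6.2. Proof of Theorem 4.1

We begin with a standard two-point bound.

**LEMMA 6.3.** *Consider two images with the same levels and contrast $b$. Suppose that they differ at the origin, and at no more than $K$ pixels in total. Then every estimator has error probability above $1/n$ for one of them.*

**PROOF.** The Kullback–Leibler divergence is at most $Kb^2/(2\sigma^2)=\frac12\log n$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12n^{-1/2}>2/n$. $\square$

Fix a smooth function $\phi:\mathbb R^s\to[0,1]$ supported in the unit ball, with $\phi(0)=1$. For a large constant $C_1$ put

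$$h=C_1\psi^{1/\gamma},\qquad M=\lfloor(\delta/h^2)^{1/s}\rfloor,\qquad\theta=(M^{-1},\dots,M^{-s}).$$

The assumption $\psi^{2/\gamma}\le c\delta$ makes $M$ large. So $|\theta|\le\kappa$ and $h^2\le\delta M^{-s}\le2^sh^2$. Define

$$g_0(x)=\eta+\theta^\top x-\kappa|x|^2,\qquad g_1(x)=g_0(x)-2\psi\phi(x/h).$$

Then $g_0\in\mathcal P$ and $g_0(0)=\eta$. For $C_1$ large, $g_1\in\Sigma(\gamma)$, $g_1(0)\le-\psi$ and $2\psi\le h^2/2$.

A pixel with $g_1(x)<z\le g_0(x)$ satisfies $|x|\le h$ and $|z-\theta^\top x|<h^2$. At every pixel, $z-\theta^\top x$ is a multiple of $\delta M^{-s}$. Hence $z=\theta^\top x$, and then $z\le g_0(x)$ forces $|x|^2\le\eta/\kappa$.

If $k\in\mathbb Z^s$ satisfies $\theta^\top k\in\mathbb Z$ and $|k|_\infty<M$, then $k_s,k_{s-1},\dots,k_1$ vanish in turn. So the $x$-coordinates of the pixels on the hyperplane $z=\theta^\top x$ are $M\delta$-separated. The number of pixels at which the two images differ is therefore at most

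$$\max\Big\{1,\ \Big(\frac{3\sqrt{\eta/\kappa}}{M\delta}\Big)^s\Big\}\le\max\{1,\ Cn\eta^{s/2}h^2\}.$$

By Lemma 6.3 this number exceeds $K\ge1$, which proves (4.1). $\square$

### 6.3. Proof of Theorem 4.2 and Corollary 4.1

The next lemma contains the probabilistic part of all the upper bounds.

**LEMMA 6.4.** *If $C_0$ is large enough, then with probability at least $1-n^{-2}$:*

(i) *$|\hat a_\pm-a_\pm|\le C\sigma\sqrt{\log n/n}\le b/8$;*

(ii) *every correct candidate is accepted;*

(iii) *no two accepted candidates conflict.*

**PROOF.** Each $\hat a_\pm$ averages at least $n/5$ observations with mean $a_\pm$. Since $K\le\sqrt n$, (i) fails with probability at most $n^{-2}/2$.

A testing window is defined by three inequalities that are linear in $z$ and in a fixed set of monomials in $x$. By the Vapnik–Chervonenkis bound there are at most $n^C$ testing windows, with $C$ independent of $C_0$. For each of them, the average of the errors exceeds $b/8$ in modulus with probability at most $2n^{-C_0/128}$. A union bound and (i) give (ii).

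Finally, (i) implies $|\hat a_+-\hat a_-|\ge3b/4$. No $\bar Y_V$ can then be within $b/4$ of both estimates, which gives (iii). $\square$

Work on this event and suppose that $f(0)=a_-$. If $\mathcal C_-$ contains a correct candidate, then $\hat f\in\{\hat a_-,\tilde f\}$. If that candidate also conflicts with every member of $\mathcal C_+$, then $\hat f=\hat a_-$. The case $f(0)=a_+$ is symmetric, here and below.

For Theorem 4.2 we may assume $\eta\le1/4$. Choose $h=c\sqrt\eta$ so that every $g\in\Sigma(2)$ is within $\eta/2$ of its linear Taylor polynomial on $|x|\le h$. Let $\mathcal C_-$ consist of the candidates $(h,\,t+\theta^\top x,\,1)$ and $\mathcal C_+$ of the candidates $(h,\,-1,\,-t+\theta^\top x)$, with $t\ge\eta/2$ and $\theta\in\mathbb R^s$.

If $g(0)\ge\eta$, the member of $\mathcal C_-$ with $t=g(0)/2$ and $\theta=\nabla g(0)$ is correct. This proves the comparison with $\tilde f$.

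Now let $g(0)\ge\psi$. The symmetric convex body

$$\{|x|\le h,\ |z-\theta^\top x|\le\psi/4\}$$

lies in the image domain. By (F1) it contains at least $cn\eta^{s/2}\psi\ge2C_0K$ pixels, all in the window $U_-$ of the correct candidate. By symmetry, for any $\theta'$ at least half of them satisfy $z\ge\theta'^\top x$. So the correct candidate conflicts with every member of $\mathcal C_+$, and Theorem 4.2 follows.

For Corollary 4.1, let $d=2$, so that $\kappa=1/32$. Use the candidates $(1/2,g,g)$ with $g\in\mathcal P$, placed in $\mathcal C_-$ if $g(0)\ge\eta$ and in $\mathcal C_+$ if $g(0)\le-\eta$. We show that any $g$ of the first kind conflicts with any $\bar g$ of the second. The argument follows the idea used by Bambah and Chowla (1947) for sums of two squares.

The difference $g-\bar g$ is affine, so it is at least $2\eta$ on $[0,1/2]$ or on $[-1/2,0]$. On the middle half of that interval, the slope of $g$ sweeps an interval of length $1/64$. It therefore equals $p/64$ at some point $x_1$, with $p$ an integer. Choose $j\in\mathbb Z$ such that

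$$g(x)-px/64-j\delta=\tau-\kappa(x-x_1)^2,\qquad2\delta\le\tau<3\delta.$$

This expression lies in $[0,\eta]$ on an interval of length at least $c\eta\delta^{-1/2}$, located within $O(\sqrt\delta)$ of $x_1$. The line $z=px/64+j\delta$ has a grid point at every $x\in64\delta\mathbb Z$. Hence at least $c\eta\delta^{-3/2}-1\ge C_0K$ pixels satisfy $\bar g(x)<z\le g(x)$, which is the required conflict.

The resulting estimator resolves $\mathcal P$ at distance $\eta$. Take it as $\tilde f$ in Theorem 4.2. Both stages succeed on the event of Lemma 6.4, which proves sufficiency. Necessity is Theorem 4.1 with $s=1$ and $\gamma=2$. $\square$

### 6.4. Proof of Theorem 4.3 and Corollary 4.2

Put $\epsilon=c_*/3$. Let $P$ range over the polynomials of degree at most three whose nonconstant coefficients are bounded by $L$. To $P$ assign the candidate

$$\big(c_1h,\ P-\epsilon|P(0)|,\ P+\epsilon|P(0)|\big).$$

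Place it in $\mathcal C_-$ if $P(0)\ge\eta$ and in $\mathcal C_+$ if $P(0)\le-\eta$.

Let $g\in\Sigma(\gamma)$ with $2\le\gamma\le4$ and $|g(0)|\ge\max(\eta,h^\gamma)$. On $|x|\le c_1h$, its Taylor polynomial of degree $\ell$ has error at most $Cc_1^2h^\gamma$. For a small constant $c_1\le1$ this is at most $\epsilon|g(0)|$, so the corresponding candidate is correct.

It remains to show that any $P$ from $\mathcal C_-$ conflicts with any $\bar P$ from $\mathcal C_+$. Put $p=P(0)$, $\bar p=-\bar P(0)$ and

$$E=\frac{P-\bar P}{p+\bar p},\qquad P_*=P-pE=\bar P+\bar pE.$$

Then $E(0)=1$, and $P_*$ is a convex combination of $P$ and $\bar P$ with $P_*(0)=0$.

Measure $x$ in units of $c_2\sqrt\eta$ and $z$ in units of $\epsilon\eta$, where $c_2\le c_1$. The window radius becomes $R=c_1h/(c_2\sqrt\eta)\ge1$. In the new variables, $P_*/(\epsilon\eta)$ and $E$ have quadratic parts of norm at most $Cc_2^2$ and cubic parts of norm at most $Cc_2^3\sqrt\eta$. Since $h^4\le\eta$, we have $R^{-2}\ge c_2^2\sqrt\eta$. Both polynomials are therefore $R$-regular if $c_2$ is small.

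The grid $\delta\mathbb Z^d$ becomes a lattice with $R^2/\Delta\asymp n\eta^{s/2}h^2$. By Theorem 3.1, at least $2C_0K$ grid points satisfy

$$|x|\le c_1h,\qquad|z-P_*(x)|\le\epsilon\eta,\qquad|E(x)|\ge3\epsilon.$$

For small $c_1$ they lie in the image domain. If $E(x)\ge3\epsilon$, then

$$\bar P(x)+2\epsilon\bar p\le z\le P(x)-2\epsilon p,$$

so the pixel is in the lower window of $P$ and the upper window of $\bar P$. If $E(x)\le-3\epsilon$, it is likewise in the upper window of $P$ and the lower window of $\bar P$. One of the two cases occurs at least $C_0K$ times. This proves Theorem 4.3.

For the upper bound in (4.2), take $\eta=h^\gamma$ with $nh^{\gamma s/2+2}=CK$. For the lower bound, Theorem 4.1 with $\eta=\psi$ gives

$$\psi^*(\gamma)\ge c\min\{(K/n)^{2\gamma/(\gamma s+4)},\ \delta^{\gamma/2}\}.$$

The first term is the minimum exactly when $K\le m^{s(4-\gamma)/4}$. $\square$

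### 6.5. Proof of Theorem 4.4

Let $\beta\in(0,1)$ attain $\omega(J)$, and let $D$ be a large integer constant. Define $g_*(x)$ as the nonnegative root $z$ of $Dz+\beta z^2=|x|^2$, that is,

$$g_*(x)=\frac{2|x|^2}{D+\sqrt{D^2+4\beta|x|^2}}.$$

This function and its derivatives up to any fixed order are $O(1/D)$.

Let $(x,z)=(k\delta,j\delta)$ be a pixel other than the origin, with $|j|\le J$. Then

$$\big|Dz+\beta z^2-|x|^2\big|=\delta^2\,\big|Dmj+\beta j^2-|k|^2\big|\ge\omega(J)\delta^2.$$

For $j\ne0$ this holds by the choice of $\beta$, and for $j=0$ because $|k|\ge1$. The left side equals $|z-g_*(x)|\cdot|D+\beta(z+g_*(x))|$. Hence

$$|z-g_*(x)|\ge\omega(J)\delta^2/(2D).\tag{6.12}$$

Let $\psi$ be the right side of (4.3), with $c$ small, and take $\phi$ and $h=C_1\psi^{1/\gamma}$ as in Section 6.2. The two edges $g_*\pm\psi\phi(x/h)$ belong to $\Sigma(\gamma)$ and take the values $\pm\psi$ at the origin. A pixel between them has $|x|\le h$ and $|z-g_*(x)|\le\psi$, so $|z|\le h^2+\psi\le J\delta$. By (6.12) it must be the origin. Lemma 6.3 now gives (4.3).

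The choice $J=\lceil m^{(\gamma-4)/(\gamma+2)}\rceil$, together with $\omega(J)\ge1/(2J)$, yields $\psi^*(\gamma)\ge c\delta^{3\gamma/(\gamma+2)}$.

Finally, suppose that Heilbronn's conjecture fails. Then $\omega(J)\ge J^{-\vartheta}$ for some $\vartheta\in(0,1)$ and infinitely many $J$. For these $J$ and $m=\lfloor J^{(\gamma+2\vartheta)/(\gamma-4)}\rfloor$, inequality (4.3) gives

$$\psi^*(\gamma)\ge c\,\delta^{(2+\vartheta)\gamma/(\gamma+2\vartheta)}.$$

Since $\gamma>4$ and $\vartheta<1$, this exponent is strictly smaller than $3\gamma/(\gamma+2)$. $\square$
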